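# Facing "Theory of Mind": Commitment and Inequity Aversion in Random Two-Stage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimbrough, Robalino and Robson (2017) show that the first mover in randomly drawn two-stage, two-action games learns much faster if he attributes preferences to the second mover. This paper asks which preferences she should then display. She commits to a choice from every pair of outcomes, and he learns these choices completely. With $N$ outcomes and bounded payoffs, cyclic choices gain her only $O(1/N)$ over transitive ones. In the limit of many outcomes, if the players' payoffs have a continuous positive density and are independent or affiliated, her optimal commitment is unique and *inequity averse*. She is altruistic when her payoff exceeds a reference level that rises with his, and spiteful when it falls short. No functional form is assumed. Moreover, for some independent payoff distributions, theory of mind leaves the first mover worse off than naivete once she tailors her commitment to the kind of learner she faces.

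## 1. Introduction

A player with *theory of mind* treats another's choices as evidence of her preferences, and carries what he infers into games he has never seen. This changes the incentives of the player being observed. Whatever she chooses in one subgame becomes a promise or a threat in every game containing that subgame.

Kimbrough, Robalino and Robson (2017), henceforth KRR, quantify the observer's side of this situation. Four of $N$ outcomes are attached at random to a two-stage binary tree, and Player 1 sees examples of how Player 2 plays such games. A naive Player 1 learns game by game and needs on the order of $N^4$ examples. A *ToP* ("theory of preferences") player learns pair by pair and needs $N^2$. A *ToP*\* player also uses transitivity and needs $N$. Throughout, Player 2 is assumed to choose the outcome that pays her more.

We ask what she should choose instead, if she can commit and if Player 1 learns her commitment completely. The commitment might be a reputation, an instruction to an agent, or an inherited disposition selected for its material payoff. There are three main answers.

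First, she loses almost nothing by appearing rational. If payoffs lie in $[0,1]$, the best transitive commitment is within $4/(N-4)$ of the best pairwise commitment of any kind. This depends on her keeping her word. If she can bluff, cycles may be worth an amount that does not vanish with $N$.

Second, the preferences she should display are of a familiar kind. Write $u$ for his payoff and $v$ for hers, and consider the limit of many outcomes with a continuous positive density. Every optimal commitment maximizes a utility function $w$ whose slope in $u$ has the sign of $v-m(u)$, where $m(u)$ is her average payoff among the chosen outcomes that give him $u$. If payoffs are independent or affiliated, the optimum is unique and $m$ is strictly increasing. She is then averse to inequity in both directions, measured against a norm that her own behavior creates. As the environment approaches one of common interest, her utility converges to one whose norm is the equal split.

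Third, her response can erase the advantage of theory of mind. Let his payoff be uniform and independent of hers. A naive Player 1 earns $19/30$ after complete learning against her best game-by-game commitment, and $37/60$ by a rule of thumb if he learns nothing. A player with theory of preferences can earn any amount strictly between $7/15$ and $4/5$, depending on the distribution of her payoff.

### 1.1. Related Literature

That observable preferences have commitment value is an old idea (Frank, 1987; Güth and Yaari, 1992). Heifetz, Shannon and Spiegel (2007) show that some departure from payoff maximization is generically profitable. Dekel, Ely and Yilankaya (2007) allow arbitrary preferences in a fixed game, and Heller and Mohlin (2019) add deception. Robalino and Robson (2016) study the evolution of theory of preferences while holding fixed the preferences being learned.

The closest work on inequity aversion is Güth and Napel (2006), who require one preference to serve in several games. Berninghaus, Korth and Napel (2007) and Müller (2014) continue this approach. These papers begin with a parametric family of social preferences and a few selected games. Here the games are random and every pairwise choice function is allowed. The qualitative shape postulated by Fehr and Schmidt (1999) and Bolton and Ockenfels (2000) is a conclusion.

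A second literature studies a follower who misleads a learning leader (Gan et al., 2019; Birmpas et al., 2020; Chen, Deng and Li, 2022). Birmpas et al. show that, in a single game, she can induce exactly the outcomes that give the leader at least his max-min payoff, and can do so with a fake payoff matrix. This corresponds to our naive benchmark. The new difficulty here is that one fake preference must serve in all games at once. Ahmadi et al. (2026) study the gain from building expectations and then disappointing them in a fixed repeated game, which is analogous to our bluffing.

Our first-order condition resembles that of Armstrong and Vickers (2010), whose principal commits to a set of permitted projects from which an agent selects. Player 2 cannot forbid anything and must pick from every pair, so each outcome's chance of being offered depends on how she ranks all the others. The main technical step is to show that, under affiliation, the first-order condition has only one solution and so identifies the global optimum.

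## 2. Theoretical Considerations

There is a set $Z$ of $N\ge5$ outcomes. We identify an outcome with its payoff pair $z=(u,v)\in X=[0,1]^2$, where $u$ goes to Player 1 and $v$ to Player 2. Each payoff is one-to-one on $Z$.

A game consists of four distinct outcomes, drawn uniformly and arranged into two pairs, called subgames. Player 1 picks a subgame, and Player 2 picks an outcome in it. Beforehand, Player 1 sees Player 2's full strategy in a number of independently drawn example games.

### 2.1. Personas

DEFINITION 1: *A persona specifies, for each game, a choice in each of its subgames. It is a tournament if the choice in a subgame depends only on the unordered pair of outcomes there. It is a ranking if it is a transitive tournament.*

A naive Player 1 can make sense of any persona, a *ToP* player of any tournament, and a *ToP*\* player of any ranking. We allow Player 2 the corresponding class, so that she never contradicts his model of her.

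Her persona governs both the examples and her actual play. As the number of examples grows, each type of Player 1 comes to best respond to it, and we study this limit. He then enters the subgame in which her choice has the higher $u$. Let $U_N(c)$ and $V_N(c)$ be the two players' expected payoffs under persona $c$. A persona is *optimal* in a class if it maximizes $V_N$ there.

**Example 1.** Against a naive player she can treat each game separately. She can bring about an outcome exactly when it gives him at least his max-min payoff: she chooses it in its own subgame, and chooses his worse outcome in the other. Her best persona selects her favorite such outcome.

This persona is generally not a tournament. Suppose $x$ is better for her and $y$ is better for him. She must choose $x$ from $\{x,y\}$ if both remaining outcomes are worse for him than $x$. She must choose $y$ if both lie between $x$ and $y$ for him and below $y$ for her. ||

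Does the further requirement of transitivity also restrain her? To isolate the role of commitment, say that she *bluffs* with $c$ if Player 1 best responds to $c$, but she then takes the higher $v$ in the subgame he enters.

PROPOSITION 1:

*1) For every $Z$ and every tournament, there is a lottery over rankings whose distribution of final outcomes is within $4/(N-4)$ of the tournament's in total variation. Hence the optimal ranking earns Player 2 within $4/(N-4)$ of the optimal tournament.*

*2) For every $N=5n\ge10$ there is a $Z$ for which her best bluff with a tournament earns more than $1/400$ above her best bluff with a ranking.*

In part 1, Player 1 learns the ranking that the lottery selects. The proof is in Appendix A.

### 2.2. Many Outcomes

To describe the optimal persona, we replace $Z$ by a distribution from which outcomes are drawn independently.

DEFINITION 2: *An environment is a probability measure $\mu$ on $X$. It is regular if it has a continuous, strictly positive density $p$. A regular environment is affiliated if $p(u',v)/p(u,v)$ is nondecreasing in $v$ whenever $u'>u$.*

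Independent payoffs are a special case of affiliation.

DEFINITION 3: *A rule for $\mu$ is a joint distribution $\pi$ of a chosen outcome and a rejected outcome such that $\pi+\pi^\top=2\,\mu\otimes\mu$, where $\top$ exchanges the two. A rule follows a function on $X$ if, almost surely, the function is at least as large at the chosen outcome as at the rejected one.*

A rule is thus a way of choosing one of two independent draws from $\mu$. Randomization is permitted, with Player 1 knowing the realization, because a finite tournament can treat nearby pairs differently.

Let $\nu$ be the distribution of the chosen outcome. Let $K(z,z')$ be Player 2's payoff from whichever of $z,z'$ has the higher $u$, averaged in a tie. The players' payoffs are

$$U(\pi)=\iint\max(u,u')\,d\nu\,d\nu,\qquad V(\pi)=\iint K\,d\nu\,d\nu .$$

A rule is *optimal* if it maximizes $V$.

DEFINITION 4: *The index of a rule is*

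$$w(u,v)=vF(u)+G(u),\quad\text{where}\quad F(u)=\nu\{u'\le u\},\quad G(u)=\int_{\{u'>u\}}v'\,d\nu. \tag{1}$$

*A rule is self-consistent if it follows its own index.*

The index is her expected payoff when $(u,v)$ is her choice in one subgame. With probability $F(u)$ he enters that subgame and she receives $v$. The term $G(u)$ accounts for the occasions when he goes the other way.

## 3. The Optimal Persona

For a differentiable convex function $\varphi$, let $D_\varphi(v,m)=\varphi(v)-\varphi(m)-\varphi'(m)(v-m)$. This Bregman divergence is a nonnegative penalty for the gap between $v$ and $m$. Our main result follows, and is proved in Appendix B.

PROPOSITION 2: *Let $\mu$ be regular.*

*1) An optimal rule exists, and every optimal rule is self-consistent. Its index has ties with probability zero, is continuously differentiable, and satisfies*

$$\frac{\partial w}{\partial v}=F(u),\qquad \frac{\partial w}{\partial u}=f(u)\,\bigl(v-m(u)\bigr), \tag{2}$$

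*where $f=F'>0$ and the norm $m(u)=E_\nu[v\mid u]$ lies in $(0,1)$.*

*2) If $\mu$ is affiliated, there is exactly one self-consistent rule, which is therefore the unique optimal rule. Its norm is strictly increasing, and for a nondecreasing, convex, differentiable $\varphi$,*

$$w(u,v)=\varphi(v)-D_\varphi\bigl(v,m(u)\bigr). \tag{3}$$

*3) Suppose the uniform distributions on outcome sets $Z_N$ converge weakly to $\mu$. Let $c_N$ be an optimal tournament or an optimal ranking for $Z_N$. Then there are optimal rules $\pi_N$ for $\mu$ such that $c_N$ chooses the outcome with the strictly higher $\pi_N$-index from a fraction of pairs tending to one. Moreover, $U_N(c_N)-U(\pi_N)$ and $V_N(c_N)-V(\pi_N)$ tend to zero.*

The reason for (2) is that a small rise in $u$ draws Player 1 away from rival outcomes that offer him about the same amount. Those rivals pay her $m(u)$ on average. She wants to draw him away if $v>m(u)$, and to repel him if $v<m(u)$. In particular, selfish choice is never optimal in a regular environment.

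Under affiliation, her utility is single-peaked in *his* payoff, and the peak rises weakly with her own. She will pay to help him when she is ahead of the norm, and pay to harm him when she is behind.

The norm is in general not equality. The next result, proved in Appendix C, shows that equality is the relevant standard when outcomes differ mainly in the size of a nearly equally shared return.

PROPOSITION 3: *Let $\mu_0$ be the distribution of $(s,s)$, where $s$ has a continuous distribution function $P$ that increases strictly from $0$ to $1$ on $[0,1]$. Let regular environments $\mu_j$ converge weakly to $\mu_0$, and let $w_j$ be the index of any optimal rule for $\mu_j$. Then, uniformly on $X$,*

$$w_j(u,v)\to\varphi(v)-D_\varphi(v,u),\qquad\text{where}\quad\varphi(v)=1-\int_v^1P(s)^2\,ds .$$

**Example 2.** If $s$ is uniform, the limiting utility is, up to a positive affine transformation,

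$$v^3-(v+2u)(v-u)^2 .$$

At own payoff $v$, being behind by $d$ costs her $(3v+2d)d^2$, while being ahead by $d$ costs $(3v-2d)d^2$. Envy thus outweighs guilt, an asymmetry that Fehr and Schmidt (1999) impose by assumption. ||

## 4. The Value of Theory of Mind

We now compare the types of Player 1 when Player 2 adapts to each. Games consist of four independent draws from $\mu$. The proof is in Appendix D.

PROPOSITION 4: *Let $u$ be uniform on $[0,1]$, and let $v$ be independent of $u$ with a continuous, strictly positive density $\lambda$.*

*1) For every $\lambda$, Player 1 earns:*

- *$2/3$ if he best responds to a selfish Player 2;*
- *$19/30$ if he is naive, has learned completely, and faces her best persona;*
- *$37/60$ if he learns nothing, enters the subgame with the higher mean $u$, and faces her best reply, which is selfish.*

*2) If $\lambda$ is symmetric about $1/2$, he earns strictly less than $2/3$ under the optimal rule.*

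*3) Every number in $(7/15,\,4/5)$ is his payoff under the optimal rule for some $\lambda$.*

The endpoints in part 3 are his payoffs against an opponent who always minimizes $u$ and one who always maximizes it. No persona could take him outside them. Since $7/15<1/2$, theory of preferences can do worse than tossing a coin against a selfish opponent.

**Example 3.** The mechanism is clearest in a limiting case, solved in Appendix D. Suppose each outcome gives Player 2 a prize ($v=1$) with probability $1/3$, and otherwise nothing. Optimally, she takes a prize whenever she can, favors Player 1 between two prizes, and harms him between two blanks.

Compared with selfish choice and fair tie-breaking, her payoff rises from $45/81$ to $53/81$. His falls from $2/3$ to $82/135$, which is below both naive benchmarks. She harms him even in games with no prize at all, because he will apply what he sees there to games that have one. Against a naive learner this would be pointless. ||

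None of this contradicts KRR. Against a *given* ranking, it cannot hurt to have learned it. The loss arises because the persona she adopts depends on how her opponents learn.

## 5. Conclusions

In KRR's games, a committed second mover whose choices are fully learned has a material reason to display social preferences. In regular affiliated environments, her unique optimal commitment is inequity averse. The same incentive can make theory of mind costly to the player who has it.

KRR's experiments conceal Player 1's payoffs from Player 2 and rematch subjects at random, which suppresses this incentive. A treatment with fixed partners and an informed Player 2 would allow a test of (2).

We have not determined whether the rate in Proposition 1 is sharp, whether uniqueness holds without affiliation, or what happens when Player 2 moves more than once.

## Appendices

### A. Proof of Proposition 1

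**Part 1.** Fix a tournament $c$, and let $d_x$ be the number of pairs from which it chooses $x$. We first reproduce these scores with a random ranking. The construction is the one Aldous and Kolesnik (2022) use to characterize mean score sequences.

Any $j$ outcomes have total score at least $\binom j2=0+1+\dots+(j-1)$, with equality when $j=N$. That is, $d$ is majorized by $(0,\dots,N-1)$. By the theorem of Hardy, Littlewood and Pólya (1934), there is then a doubly stochastic matrix $Q$ with $d_x=\sum_{k=0}^{N-1}kQ_{xk}$.

Independently for each $x$, draw an integer from row $x$ of $Q$ and add a uniform number in $(0,1)$. Rank the outcomes by these totals, and let $q(x,y)$ be the probability that $x$ ranks above $y$. Then

$$\sum_{y\ne x}q(x,y)=\sum_{y\in Z}\sum_{k,l}Q_{xk}Q_{yl}\left(\mathbf 1_{k>l}+\tfrac12\mathbf 1_{k=l}\right)-\tfrac12=\sum_kQ_{xk}\left(k+\tfrac12\right)-\tfrac12=d_x .$$

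The first equality holds because the term $y=x$ equals $1/2$. The second holds because the columns of $Q$ sum to one.

Now draw two pairs independently and uniformly, allowing them to overlap. Select an outcome from each, either by $c$ or independently with the probabilities $q$, and keep the one with the higher $u$. Under either method a pair yields $x$ with probability $d_x/\binom N2$. The two methods therefore give the same distribution of final outcomes.

The pairs overlap with probability $\alpha=(2N-3)/\binom N2<4/N$. Conditional on no overlap, the two distributions consequently differ by at most $\alpha/(1-\alpha)<4/(N-4)$ in total variation.

These conditional distributions are those of $c$ and of the random ranking in a random game, since the ranking's comparisons on disjoint pairs are independent. As $v\in[0,1]$, some realized ranking earns at least $V_N(c)-4/(N-4)$.

**Part 2.** Divide $Z$ into blocks $B_1,\dots,B_5$ of size $n$, in increasing order of $u$. For now let $v=1$ on $B_3$ and $v=0$ elsewhere. Call a pair *good* if it meets $B_3$, and *bad* otherwise. A bluffer earns 1 exactly when Player 1 enters a good pair.

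Let $c^\circ$ choose the higher $u$ from good pairs and the lower $u$ from bad pairs. In any game in which some tournament induces him to enter a good pair, so does $c^\circ$.

For $x\in B_1$, $y\in B_3$ and $z\in B_5$, the tournament $c^\circ$ chooses $y$ over $x$, $z$ over $y$, and $x$ over $z$. A ranking must reverse a pair in each of these $n^3$ cycles. Each such pair lies in $n$ cycles, so at least $n^2$ pairs are reversed.

Match a reversed $\{x,y\}$ with any pair inside $B_2$, a reversed $\{y,z\}$ with any pair inside $B_4$, and a reversed $\{x,z\}$ with any pair inside $B_3$. In each resulting game, he enters the good pair under $c^\circ$ and the bad pair under the ranking.

This gives at least $n^2\binom n2$ distinct unordered games, out of $3\binom N4\le625n^4/8$. The ranking thus loses at least $4(n-1)/(625n)\ge2/625$. Finally, perturb $v$ within $[0,1]$ by at most $10^{-4}$ to make it one-to-one. The gap still exceeds $1/400$. ∎

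### B. Proof of Proposition 2

We use three consequences of Definition 3.

(i) For every Borel set $A$, $\mu(A)^2=\pi(A\times A)\le\nu(A)\le2\mu(A)$.

(ii) If $\xi:X\to[0,1]$ has distribution function $H_\xi$ under $\mu$, then

$$\int\xi\,d\nu\le\iint\max\bigl(\xi(z),\xi(z')\bigr)\,d\mu\,d\mu=\int_0^1(1-H_\xi^2),$$

with equality exactly when the rule follows $\xi$.

(iii) If $H_\xi$ has no atoms, exactly one rule follows $\xi$, and for it $d\nu=2H_\xi(\xi)\,d\mu$.

Call an environment *diffuse* if $u$ has no atoms. By (i), $u$ then has no atoms under $\nu$ either. Hence $F$ and $G$ are continuous, and

$$w(z)=\int K(z,z')\,d\nu(z'),\qquad V(\pi)=2\int vF(u)\,d\nu. \tag{4}$$

Write $V^*(\mu)$ for the supremum of $V$ over rules for $\mu$.

LEMMA 1: *Let environments $\mu_j$ converge weakly to a diffuse $\mu$, and let $\pi_j$ be a rule for $\mu_j$.*

*a) Every subsequence of $(\pi_j)$ has a further subsequence converging weakly to a rule $\pi$ for $\mu$. Along it, both payoffs converge to those of $\pi$, and the indices converge uniformly to that of $\pi$.*

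*b) If $V^*(\mu_j)-V(\pi_j)\to0$, every such limit is optimal.*

*Proof.* a) Limits exist because $X\times X$ is compact, and the identity in Definition 3 passes to the limit. The integrands defining $U$ and $V$ are bounded, and are continuous off the set $\{u=u'\}$, which is $\nu\otimes\nu$-null. So the payoffs converge. Similarly $F_j\to F$ and $G_j\to G$ pointwise. These functions are monotone with continuous limits, so the convergence is uniform.

b) Since $X$ is compact, there are Markov kernels carrying $\mu$ to $\mu_j$ whose mean displacements $\delta_j$ tend to zero. Take any rule $\pi'$ for $\mu$, and move its two outcomes independently by the $j$th kernel. The result is a rule $\pi_j'$ for $\mu_j$.

Both marginals of $\pi'$ are at most $2\mu$, so each outcome moves by at most $2\delta_j$ on average. Thus $\pi'_j\to\pi'$. By a), along the subsequence, $V(\pi)=\lim V^*(\mu_j)\ge\lim V(\pi'_j)=V(\pi')$. ∎

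LEMMA 2: *In a diffuse environment an optimal rule exists, and every optimal rule is self-consistent.*

*Proof.* For existence, apply Lemma 1 to a maximizing sequence, with $\mu_j=\mu$.

Let $\pi$ be optimal with index $w$, and let $\pi'$ follow $w$, breaking ties by a coin toss. Since $K$ is symmetric, (4) shows that the derivative of $V((1-t)\pi+t\pi')$ at $t=0$ is $2\left(\int w\,d\nu'-\int w\,d\nu\right)$. This cannot be positive, so $\pi$ attains the bound in (ii) and follows $w$. ∎

**Part 1.** Let $\mu$ be regular, and write $p(u,v)=g(u)\,p(v|u)$, where $g$ is the marginal density. By Lemma 2, it suffices to establish the stated properties for an arbitrary self-consistent rule $\pi$.

By (i), $F(u)>0$ for $u>0$. Thus $w$ is strictly increasing in $v$ for $u>0$, and its level sets are null. Let $H$ be the distribution function of $w$ under $\mu$, which is therefore continuous. It is strictly increasing on $[0,1]$, because $w$ is continuous, $w(1,v)=v$, and $p>0$.

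Put $h(u,v)=H(w(u,v))$. This is continuous. It is positive when $v>0$, since $w(u,v)\ge vF(u)$ and $w(0,v)=G(0)>0$. By (iii), $\nu$ has density $2hp$. Hence

$$f(u)=2g(u)\int h(u,v)\,p(v|u)\,dv>0,\qquad \int\bigl(v-m(u)\bigr)h(u,v)\,p(v|u)\,dv=0. \tag{5}$$

Both $f$ and $m$ are continuous, $0<m<1$, and $G'=-mf$. Differentiating (1) gives (2). ∎

**Part 2.** Assume also that $\mu$ is affiliated, and keep $\pi$ fixed.

LEMMA 3: *The norm $m$ is strictly increasing.*

*Proof.* For $a<b$, let $\bar m$ be the average of $m$ over $[a,b]$ with weights $f$. By (2),

$$w(b,v)-w(a,v)=\bigl(F(b)-F(a)\bigr)(v-\bar m).$$

So $h(b,v)-h(a,v)$ has the same sign as $v-\bar m$. The ratio $r(v)=p(v|b)/p(v|a)$ is positive and nondecreasing. For $v\neq\bar m$, therefore,

$$(v-\bar m)\,h(b,v)\,r(v)\ \ge\ (v-\bar m)\,h(b,v)\,r(\bar m)\ >\ (v-\bar m)\,h(a,v)\,r(\bar m).$$

Integrate against $p(v|a)$ and use (5). A positive multiple of $m(b)-\bar m$ then strictly exceeds a positive multiple of $m(a)-\bar m$. Hence $m(a)\ge\bar m\ge m(b)$ is impossible.

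Suppose $m(a_0)>m(b_0)$ for some $a_0<b_0$. Let $b$ be the first point after $a_0$ at which $m=m(b_0)$, and let $a$ be the last point before $b$ at which $m=m(a_0)$. On $[a,b]$ the norm stays between $m(b)$ and $m(a)$, which gives the impossible inequality. So $m$ is nondecreasing. An interval on which $m$ is constant would give the same contradiction. ∎

To obtain (3), let $\varphi(v)=\max_u w(u,v)$. As a maximum of nondecreasing affine functions, $\varphi$ is nondecreasing and convex. By (2) and Lemma 3 the maximizer is unique, so $\varphi$ is differentiable, with slope $F$ evaluated at the maximizer.

When $v=m(u)$ the maximizer is $u$. Thus $w(u,\cdot)$ is the tangent to $\varphi$ at $m(u)$, which is (3). This step is the representation familiar from proper scoring rules (Savage, 1971).

It remains to prove uniqueness. Define

$$\Psi(t)=\int_0^tH,\qquad \Lambda(u,s)=\int\Psi\bigl(w(s,v)\bigr)\,p(v|u)\,dv .$$

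LEMMA 4: *For all $u$ and $s$, $\Lambda(u,s)\le\Lambda(u,u)$, with equality only if $p(\cdot|s)=p(\cdot|u)$.*

*Proof.* Let $r(v)=p(v|u)/p(v|s)$. By (2) and the second identity in (5),

$$\frac{\partial\Lambda}{\partial s}=f(s)\int h(s,v)\,\bigl(v-m(s)\bigr)\bigl(r(v)-r(m(s))\bigr)\,p(v|s)\,dv .$$

By affiliation, the integrand is nonnegative if $s<u$ and nonpositive if $s>u$. This proves the inequality.

If equality holds with $s\ne u$, this continuous derivative vanishes on the closed interval between $s$ and $u$, and in particular at $s$. Since $h(s,v)>0$ for $v>0$, the ratio $r$ is then constant, and so equals one. ∎

LEMMA 5: *Every rule $\tilde\pi\ne\pi$ has $V(\tilde\pi)<V(\pi)$.*

*Proof.* Let $\tilde\pi$ be any rule, with corresponding $\tilde\nu$ and $\tilde F$. We compare the two rules after matching the quantiles of Player 1's payoff. Put

$$\theta=F^{-1}\circ\tilde F,\qquad \hat w(u,v)=w(\theta(u),v)=v\tilde F(u)+G\bigl(F^{-1}(\tilde F(u))\bigr).$$

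Since $\tilde F$ is continuous, $\tilde F(u)$ is uniform under $\tilde\nu$. With $C=\int_0^1G(F^{-1}(t))\,dt$, equation (4) gives

$$\int\hat w\,d\tilde\nu=\tfrac12V(\tilde\pi)+C,\qquad\text{and likewise}\qquad\int w\,d\nu=\tfrac12V(\pi)+C .$$

Let $\hat H$ be the distribution function of $\hat w$ under $\mu$. Apply (ii) to both rules, recalling that $\pi$ follows $w$. This yields

$$\tfrac12\bigl(V(\pi)-V(\tilde\pi)\bigr)\ \ge\ \int_0^1(\hat H^2-H^2)=\int_0^1(\hat H-H)^2+2\int_0^1H(\hat H-H). \tag{6}$$

By Fubini's theorem, $\int\Psi(\hat w)\,d\mu=\int_0^1H(1-\hat H)$ and $\int\Psi(w)\,d\mu=\int_0^1H(1-H)$. Subtracting, and using Lemma 4,

$$\int_0^1H(\hat H-H)=\int_0^1\bigl[\Lambda(u,u)-\Lambda(u,\theta(u))\bigr]g(u)\,du\ \ge\ 0. \tag{7}$$

Hence $V(\tilde\pi)\le V(\pi)$.

Suppose the values are equal. Then (6) forces $\hat H=H$ and forces $\tilde\pi$ to follow $\hat w$. The continuous integrand on the right of (7) must also vanish, so $p(\cdot|u)=p(\cdot|\theta(u))$ for every $u$.

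By (iii), $\tilde\nu$ has the continuous density $2h(\theta(u),v)\,p(u,v)$. Using (5),

$$\tilde F'(u)=2g(u)\int h(\theta(u),v)\,p(v|\theta(u))\,dv=\frac{g(u)\,f(\theta(u))}{g(\theta(u))}.$$

Thus $\theta$ is differentiable, and $\tilde F=F\circ\theta$ gives $g(\theta(u))\,\theta'(u)=g(u)$. Since $\theta(0)=0$, we have $\int_0^{\theta(u)}g=\int_0^ug$, and so $\theta(u)=u$. Therefore $\tilde\pi$ follows $w$, and $\tilde\pi=\pi$ by (iii). ∎

Lemma 5 applies to every self-consistent rule, so there is at most one. Lemma 2 supplies one, which completes part 2.

**Part 3.** Let $\mu_N$ be uniform on $Z_N$. A tournament $c$ defines a rule $\pi_c$ for $\mu_N$, the choice being trivial when the two draws coincide. Four independent draws are distinct with probability at least $1-6/N$. The payoffs of $\pi_c$ are therefore within $6/N$ of $U_N(c)$ and $V_N(c)$.

Conversely, given a rule $\pi$ for $\mu_N$, form a random tournament by choosing $x$ from $\{x,y\}$ with probability $N^2\pi(\{(x,y)\})/2$, independently across pairs. Conditional on four distinct draws, $\pi$ gives the same distribution of final outcomes as this random tournament. Hence $V^*(\mu_N)\le\max_cV_N(c)+6/N$, where $c$ ranges over tournaments. With Proposition 1, this gives

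$$V(\pi_{c_N})\ge V^*(\mu_N)-\frac{12}N-\frac4{N-4}.$$

By Lemma 1, every subsequence of $(\pi_{c_N})$ has a further subsequence converging to an optimal rule $\pi$ for $\mu$, along which the payoffs converge. Let $w$ be the index of $\pi$. By part 1, the closed set $\{(z,z'):w(z)\le w(z')\}$ is $\pi$-null, so its $\pi_{c_N}$-probability tends to zero along that subsequence.

The fraction of pairs from which $c_N$ fails to choose the strictly higher $w$ is at most $N/(N-1)$ times this probability. Add this fraction to the two absolute payoff differences, and take the infimum over optimal rules. Every subsequence of these infima has a further subsequence tending to zero, so the whole sequence tends to zero. ∎

### C. Proof of Proposition 3

The environment $\mu_0$ is diffuse, so its optimal rules are self-consistent by Lemma 2. For any rule, integration by parts gives

$$w(u,v)=vF(u)+\int_u^1s\,dF(s)=1-\int_u^1F(s)\,ds+F(u)(v-u). \tag{8}$$

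By (i), $F\ge P^2>0$ on $(0,1]$, so $w(s,s)$ is strictly increasing. The only optimal rule therefore chooses the larger $s$, and has $F=P^2$.

Its index, by (8), is $\varphi(u)+\varphi'(u)(v-u)=\varphi(v)-D_\varphi(v,u)$. By Lemma 1, the indices $w_j$ converge to it uniformly. ∎

### D. Proof of Proposition 4

**Part 1.** A selfish choice is independent of Player 1's payoffs. If he anticipates it, he receives the larger of two independent uniform variables, whose mean is $2/3$.

If instead he uses the rule of thumb, he expects half the larger of two independent sums of two uniforms. This is

$$\frac12\left[2-\int_0^1\frac{t^4}4\,dt-\int_0^1\Bigl(1-\frac{t^2}2\Bigr)^2dt\right]=\frac{37}{60}.$$

His choice then ignores her persona, so selfish choice is her best reply.

For the naive player who has learned, use Example 1. With probability $1/3$ his two worst outcomes share a subgame, and she can induce only his best two. Otherwise she can induce his best three. By independence, her favorite is equally likely to be any of the inducible outcomes. His three highest payoffs have means $4/5$, $3/5$ and $2/5$, so he earns $\frac13\cdot\frac7{10}+\frac23\cdot\frac35=\frac{19}{30}$.

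**Part 2.** For $u>0$, $h(u,v)$ is strictly increasing in $v$, so (5) gives $m(u)>1/2$. By (2), $w(u,\frac12)$ is then strictly decreasing in $u$. For $u>u'$,

$$w(u,v)-w(u',v')=\bigl[w(u,\tfrac12)-w(u',\tfrac12)\bigr]+\bigl[F(u)(v-\tfrac12)-F(u')(v'-\tfrac12)\bigr].$$

Given $u$ and $u'$, the first bracket is a negative constant. The second is symmetric about zero and has positive probability in every neighborhood of zero. She therefore chooses the outcome with the lower $u$ with probability greater than $1/2$.

It follows that $F(t)>t^2+t(1-t)=t$ on $(0,1)$, and so $U=\int_0^1(1-F^2)<2/3$.

**Part 3.** First let $v=0$ with probability $\beta\in(0,1)$ and $v=1$ otherwise, independently of $u$. This environment is diffuse, and any rule has

$$w(u,0)=\nu\{u'>u,\ v'=1\},\qquad w(u,1)=G(0)+\nu\{u'\le u,\ v'=0\}.$$

By (i), the first function decreases strictly from $G(0)$ and the second increases strictly from $G(0)$. By Lemma 2, the only optimal rule is thus the one described in Example 3.

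That rule chooses $(u,1)$ with probability $\beta+(1-\beta)u$, and $(u,0)$ with probability $\beta(1-u)$. Consequently

$$F(u)=2\beta u+(1-2\beta)u^2,\qquad U=1-\int_0^1F^2=\frac45-\frac\beta5-\frac{2\beta^2}{15}.$$

At $\beta=2/3$ this gives $U=82/135$, and (4) gives $V=\frac4{27}\int_0^1(4u-u^2)(2+u)\,du=53/81$, as stated in Example 3.

As $\beta$ ranges over $(0,1)$, $U$ ranges over $(7/15,4/5)$. Fix a target in this interval, and take two values of $\beta$ whose payoffs lie strictly on either side of it. Approximate the two distributions of $v$ weakly by continuous positive densities $\lambda_0$ and $\lambda_1$. By Lemma 1, close enough approximations still give payoffs on either side of the target.

For each density $(1-t)\lambda_0+t\lambda_1$, the optimal rule is unique by Proposition 2. Lemma 1 then makes Player 1's payoff continuous in $t\in[0,1]$, so some $t$ attains the target. ∎
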